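# Steering Strength over Whole Texts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Activation steering adds a multiple $\alpha$ of a fixed vector to the hidden state of a language model at every step of generation. The model then reads its own steered tokens as evidence, so laws for a single token do not describe the output. We analyze this feedback for a perfectly trained model of text with a latent concept, without fixing an architecture. For a graded concept, a small strength compounds: token $t$ behaves as if steered with strength $\alpha\log t$. For a binary concept of unsteered probability $w$, the text acquires the concept with probability $I_w(1-2\alpha,1+2\alpha)$, an incomplete beta function, up to an explicit factor in $\alpha$. This gives a phase transition near one half of the difference of means. We also determine when a length-independent sweet spot exists. Finally, every constant strength causes distortion linear in the text length, whereas an explicit adaptive strength is optimal among all interventions for a binary concept, up to a length-independent constant.

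## 1. Introduction

A cheap way to change the behavior of a large language model (LLM) is to shift its hidden state at inference time,

$$\mathbf h\leftarrow \mathbf h+\alpha\mathbf v .\tag{1}$$

The vector $\mathbf v$ is usually a difference of mean activations between prompts with and without a target concept (Turner et al., 2023; Rimsky et al., 2024). The strength $\alpha$ is usually found by search.

Taimeskhanov, Vaiter and Garreau (2026) began the theory of this parameter. For a perfectly trained model they proved three laws: token probabilities have bumps, concept probability is sigmoidal, and cross-entropy is locally quadratic. These laws concern one token, after a context containing one concept. Their experiments on concept presence, however, judge whole sampled texts. They leave open mixed-concept contexts, a characterization of the "sweet spot", and principled adaptive rules for $\alpha$.

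These problems are linked. A steered token makes the context mixed, and a well-trained model responds by revising its belief about the concept. The next shift is then applied on top of the revised belief. We therefore ask:

> **What does the strength $\alpha$ do to a whole text when the model learns from its own steered output, and what is the best way to choose it?**

**Our contributions are:** (1) a compounding law for next-token probabilities (Theorem 3.1); (2) a universal, non-asymptotic law for the probability that the text exhibits the concept, with a sharp window for its phase transition (Theorem 3.3); (3) a characterization of the sweet spot (Theorem 3.5); (4) an adaptive strength that attains the optimal efficacy–distortion trade-off up to a constant (Theorem 3.7); and (5) a version of the second result for interventions at any layer (Proposition 4.1).

**Related work.** The closest work is Taimeskhanov and Garreau (2026). For a one-layer transformer without positional encoding, they show that token frequencies follow an ODE in logarithmic time. They deduce collapse at large strength, and the existence, for suitable directions, of a threshold above which the concept appears. They fix the architecture and allow arbitrary weights, while we assume perfect training and leave the architecture free. Neither setting contains the other. Perfect training is what lets us compute the concept probability, locate the threshold in universal units, and compare steering with the best possible intervention.

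Bigelow et al. (2025) model steering as an additive shift of the log-odds of a concept. Park et al. (2026) prove an optimality result for steering a single softmax. Cohen et al. (2026) bound the suboptimality of a fixed logit bias over $T$ tokens by a term of order $\sqrt T$. Zhu and Zhu (2026) observe that steering only a short prefix often preserves quality better than steering throughout.

Several ideas used here come from elsewhere. The data model follows Arora et al. (2016) and Xie et al. (2022), and unsteered generation is predictive resampling (Fong et al., 2023). Logarithmic time is standard in stochastic approximation (Benaïm, 1999). For unigram text with a Dirichlet prior, steered sampling is a generalized Pólya urn, whose power laws are classical (see Pemantle, 2007). Our stability criterion is an instance of learning under misspecification (Berk, 1966; Esponda and Pouzo, 2016). The beta law is proved by a discrete form of the scale-function method for diffusions; Li and Jiao (2025) use a related monotone functional for diffusion guidance. Belief-dependent guidance scales appear in Koulischer et al. (2024), and clamping a feature in Templeton et al. (2024).

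## 2. Theoretical Framework

### 2.1. Data and Concepts

**Setting.** Tokens lie in $[V]$, and a context $\mathbf c$ is any finite string. We are given a positive base model $p_0(z\mid\mathbf c)$ and features $\phi_{\mathbf c}(z)\in\mathbb R^d$. Both may depend on the entire context. If neither depends on it, we call the model *unigram*.

**Concepts.** A concept vector $\theta\in\mathbb R^d$ acts linearly on the logits:

$$p_\theta(z\mid\mathbf c):=p_0(z\mid\mathbf c)\exp\big(\langle\theta,\phi_{\mathbf c}(z)\rangle-\psi_{\mathbf c}(\theta)\big),$$

where $\psi_{\mathbf c}$ normalizes. A document is produced by drawing $\theta$ from a prior $\mu$ and then sampling from $p_\theta$. Every string has positive probability, so mixed contexts are included. We write $F_{\mathbf c}:=\nabla^2\psi_{\mathbf c}$ for the covariance of the features.

**Assumption 1 (Bounded, nonzero evidence).** There are $\varepsilon,\kappa>0$ such that $\|\phi_{\mathbf c}(z)-\phi_{\mathbf c}(z')\|\le\varepsilon$ and $F_{\mathbf c}(0)\succeq\kappa I$ for all $\mathbf c,z,z'$.

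We do not assume that $\varepsilon$ is small.

The concept is *binary* if $d=1$ and $\mu$ has support $\{0,1\}$. Every mixture of two positive language models $p_0,p_1$ has this form, with $\phi_{\mathbf c}=\log(p_1/p_0)$. In this case $\varepsilon$ is the range, in nats, of the evidence that one token can carry.

### 2.2. Model and Activation Steering

**Assumption 2 (Perfect training).** The model outputs the conditional distribution of the data,

$$p(z\mid\mathbf c)=\int p_\theta(z\mid\mathbf c)\,\mu(\mathrm d\theta\mid\mathbf c).$$

Assumptions 1 and 2 hold throughout.

**Definition 2.1 (Steered model).** For a direction $u\in\mathbb R^d$ and a strength $\alpha$,

$$q_\alpha(z\mid\mathbf c)\propto p(z\mid\mathbf c)\exp\big(\alpha\langle u,\phi_{\mathbf c}(z)\rangle\big).$$

**Difference of means.** Suppose the logits are $\mathbf W\mathbf h$. Then (1) adds $\alpha M(z)$ to them, up to a constant, where $M$ is the mean of $\log p(\cdot\mid\mathbf c)$ over positive prompts minus its mean over negative prompts (Taimeskhanov et al., 2026, Lemma B.3). Take context-independent features and ideal contrastive pairs: the two prompts share a base distribution and determine concept vectors $\theta_+$ and $\theta_-$. Then $M=\langle\theta_+-\theta_-,\phi\rangle$ up to a constant. This is Definition 2.1 with $u=\theta_+-\theta_-$.

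When $d=1$ we take $u=1$. For a binary concept, **$\alpha=1$ is thus one full difference of means**.

**Generation.** Fix a prompt $\mathbf c_0$, and let $\mathbf c_t$ be the context after $t$ further tokens. The model's *belief* is $\mu_t:=\mu(\cdot\mid\mathbf c_t)$. We write $Q_\alpha$, $P$ and $P_\theta$ for the laws of the infinite continuation under $q_\alpha$, $p$ and $p_\theta$.

## 3. Main Results

The proofs are in Appendix A.

### 3.1. Influence of $\alpha$ on Next-Token Probabilities along the Text

*How strongly is the $t$-th token steered?* We first consider graded concepts, for which $\mu$ has a density. In dimension $d>1$ we need a law of large numbers.

**Assumption 3 (Averaging).** There is a continuous function $\bar F$ such that, for tokens sampled from $p_\theta$ after $\mathbf c_0$,

$$\mathbb E\Big\|\frac1N\sum_{t<N}F_{\mathbf c_t}(\theta)-\bar F(\theta)\Big\|\xrightarrow[N\to\infty]{}0,$$

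uniformly in $\mathbf c_0$ and in $\theta$ in bounded sets.

This holds if $p_0$ and $\phi$ depend on the last $k$ tokens, for any $k$. Indeed, those tokens then form a finite Markov chain whose $k$-step transition probabilities are bounded below.

**Theorem 3.1 (Compounding law).** *Let $\mu$ have a continuous positive density on $\mathbb R^d$. Suppose that $d=1$ or that Assumption 3 holds. Fix a prompt, a direction $u$ and $S>0$. For each $\alpha>0$, one can couple $Q_\alpha$ with $\Theta\sim\mu_0$ so that, as $\alpha\to0$,*

$$\max_{1/\alpha\le t\le e^{S/\alpha}}\mathrm{TV}\Big(q_\alpha(\cdot\mid\mathbf c_t),\ p_{\Theta+(\alpha\log t)u}(\cdot\mid\mathbf c_t)\Big)\longrightarrow0\quad\text{in probability.}$$

An unsteered text settles on a random concept vector $\Theta$. A steered text drifts away from it, and **its effective strength at position $t$ is $\alpha\log t$**. The coefficient of $\log t$ does not depend on the base model or the prior.

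For a unigram model, $s\mapsto p_{\Theta+su}(z)$ is the tilted curve whose bump was found by Taimeskhanov et al. (2026, Theorem 3.3). A single text at fixed strength traces out this curve as $s=\alpha\log t$ grows. Thus even a very small strength eventually reaches the large-strength regime.

### 3.2. Influence of $\alpha$ on Concept Probability in the Text

*How likely is the generated text to exhibit the concept?* Let the concept be binary, and set $w_t:=\mu_t(\{1\})$. This is the verdict of a Bayes-optimal judge, trained on natural documents, who reads $\mathbf c_t$.

**Definition 3.2 (Concept presence).** The text *exhibits the concept* on the event $\mathcal C:=\{w_t\to1\}$.

Without steering, $P(\mathcal C)=w_0$. For $0\le\beta<1/2$, define

$$B(\beta,w):=I_w(1-2\beta,1+2\beta)=\frac{\int_0^w x^{-2\beta}(1-x)^{2\beta}\,\mathrm dx}{\int_0^1x^{-2\beta}(1-x)^{2\beta}\,\mathrm dx}.$$

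Set $B(\beta,w):=1$ for $\beta\ge1/2$, which is a continuous extension when $w>0$. Let also

$$\delta(\varepsilon):=\frac1\varepsilon\log\frac{\sinh(\varepsilon/2)}{\varepsilon/2}\le\min\Big(\frac{\varepsilon}{24},\frac12\Big).$$

**Theorem 3.3 (Beta law).** *Let the concept be binary, $\alpha\ge0$, and $\bar\varepsilon:=\min(1,\varepsilon/4)$. For every prompt, $w_t$ converges to $0$ or $1$, $Q_\alpha$-almost surely. Moreover:*

- **(universal curve)** *We have*

$$B\Big(\frac{\alpha}{1+\bar\varepsilon},w_0\Big)\le Q_\alpha(\mathcal C)\le B\Big(\frac{\alpha}{1-\bar\varepsilon},w_0\Big).$$

  *The lower bound holds for all $\varepsilon$, and the upper bound for $\varepsilon<4$.*
- **(phase transition)** *If $\alpha>\frac12+\delta(\varepsilon)$, then $Q_\alpha(\mathcal C)=1$. If $\alpha<\frac12-\delta(\varepsilon)$, then $Q_\alpha(\mathcal C)<1$. In the latter case, the probability of $\mathcal C$ tends to $0$ when the prompt is extended by $n\to\infty$ tokens from $p_0$.*
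- **(sharpness)** *In neither statement can $\delta(\varepsilon)$ be replaced by a smaller number.*

Negative strengths are covered by exchanging the two concepts.

The bounds involve the model only through $\varepsilon$. As $\varepsilon\to0$, **all models have the same response curve** $I_{w_0}(1-2\alpha,1+2\alpha)$, with no fitted parameter. The threshold is stable well beyond that limit: for $\varepsilon=4$, the transition still lies in $[0.35,0.65]$.

This curve differs in kind from an additive shift of the log-odds, as in Bigelow et al. (2025). As $w\to0$, $B(\alpha,w)$ has order $w^{1-2\alpha}$. Steering therefore **multiplies** the log-odds of a strongly opposed prompt by $1-2\alpha$. For example, $B(1/4,10^{-4})\approx0.013$. Above the threshold, no prompt can prevent the concept from taking over.

### 3.3. Influence of $\alpha$ on the Final Concept: the Sweet Spot

*When can a constant strength reach a target intensity and stay there?* Let $d=1$, and let $\mu$ be any prior with compact support $K$.

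**Definition 3.4 (Barrier).** For $\theta\in K$ below $\max K$, let $g:=\inf\{\theta'-\theta:\theta'\in K,\ \theta'>\theta\}$ be the gap above $\theta$. If $g>0$, the *barrier* $b_{\mathbf c}(\theta)$ is the solution $b\in(0,g)$ of

$$\psi_{\mathbf c}'(\theta+b)=\frac{\psi_{\mathbf c}(\theta+g)-\psi_{\mathbf c}(\theta)}{g}.$$

Set $b_{\mathbf c}(\theta):=0$ if $g=0$, and $b_{\mathbf c}(\max K):=\infty$. Let $b^-$ and $b^+$ be the infimum and supremum of $b_{\mathbf c}$ over contexts.

Thus $\theta+b$ is the point of Chernoff (1952) between $\theta$ and its upper neighbor.

**Theorem 3.5 (Where the text ends).** *Let $\alpha>0$.*

- **(half a gap)** *If $g>0$, then $|b_{\mathbf c}(\theta)-g/2|\le g\,\delta(g\varepsilon)\le\varepsilon g^2/24$.*
- **(convergence)** *$Q_\alpha$-almost surely, $\mu_t$ converges to a point mass at some $\Theta_\infty\in K$ with $b^+(\Theta_\infty)\ge\alpha$.*
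- **(trapping)** *Let $\theta_\circ\le\theta_\star$ lie in $K$, with $b^-(\theta_\star)>\alpha$. Extend the prompt by $n$ tokens from $p_{\theta_\circ}$ before steering. Then $\theta_\circ\le\Theta_\infty\le\theta_\star$ with probability tending to $1$ as $n\to\infty$.*

For unigram models, $b^-=b^+=:b$ and the description is complete. Up to endpoints, the strengths that carry a long prompt of intensity $\theta_\circ$ to a target $\theta_\star>\theta_\circ$ are exactly

$$\sup_{\theta\in K\cap[\theta_\circ,\theta_\star)}b(\theta)<\alpha<b(\theta_\star).$$

So **a sweet spot exists precisely when the barrier above the target exceeds every barrier on the way to it**.

For any base model, if $K$ is an interval, then every $\alpha>0$ drives the belief to $\max K$. No constant strength holds a moderate level of a continuously graded concept.

### 3.4. Influence of $\alpha$ on Distortion

*Can a varying strength do better, and how close to optimal is it?* We keep the setting of Section 3.3, and measure distortion by the Kullback–Leibler divergence between laws of whole texts. Let $m_t$ be the mean of $\mu_t$.

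**Definition 3.6 (Clamping).** For a target $\theta_\star\in K$, let $Q^\star$ be the law of the text when token $t+1$ is steered with strength

$$\alpha_t:=\theta_\star-m_t .$$

For a binary concept and $\theta_\star=1$, this is $\alpha_t=1-w_t$. We write $\mathrm{kl}(a,w)$ for the divergence between Bernoulli laws.

**Theorem 3.7 (Optimal trade-off).**

- **(constant strength)** *For each $\alpha\ne0$ there is $\gamma>0$ such that $\mathrm{KL}(Q_\alpha\|P)\ge\gamma T$ on the first $T$ tokens, for all $T$.*
- **(extreme target)** *If $\theta_\star=\max K$, then for every prompt, on the entire infinite text,*

$$\mathrm{KL}(Q^\star\|P_{\theta_\star})\le\tfrac12\varepsilon^2(\operatorname{diam}K)^2 .$$

- **(moderate target)** *Let $K$ be an interval on which $\mu$ has a density bounded above and away from zero. There is $C$ such that $\mathrm{KL}(Q^\star\|P_{\theta_\star})\le C/(n+1)$ for every $\theta_\star\in K$ and every prompt of length $n$.*
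- **(optimality)** *Let the concept be binary, $\theta_\star=1$ and $a\in[w_0,1]$. Every law $Q$ with $Q(\mathcal C)=a$ satisfies $\mathrm{KL}(Q\|P)\ge\mathrm{kl}(a,w_0)$. Clamping with probability $(a-w_0)/(1-w_0)$, and otherwise not steering, gives $Q(\mathcal C)=a$ and*

$$\mathrm{KL}(Q\|P)\le\mathrm{kl}(a,w_0)+\varepsilon^2/2 .$$

The lower bound covers every intervention, including prompting and fine-tuning. Hence **adapting one scalar along the steering direction is within $\varepsilon^2/2$ nats of all of them**, for every prompt and over an infinite text. Constant strength has infinite cost on the same scale.

Under $Q^\star$ in the binary case, $\alpha_t\to0$. The rule switches itself off once the context sustains the concept, which is consistent with the observations of Zhu and Zhu (2026).

## 4. Steering at an Arbitrary Layer

Steering an intermediate layer of a transformer changes the logits nonlinearly, and the vector need not be aligned with the concept. The beta law persists if strength is measured at the output.

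Let the concept be binary. Let $q(\cdot\mid\mathbf c)$ be the next-token distribution after any intervention, and $Q$ the resulting law of the text. Define the *effective strength*

$$a(\mathbf c):=\frac{\mathbb E_q[\Delta]}{\mathbb E_p[\Delta^2]},\qquad \Delta(z):=\frac{p_1(z\mid\mathbf c)-p_0(z\mid\mathbf c)}{p(z\mid\mathbf c)}.$$

This is the regression coefficient, under $p$, of the relative change $q/p-1$ on the concept contrast $\Delta$.

**Proposition 4.1 (Beta law for any intervention).** *Suppose that $|\log(q/p)|\le\eta$ and $0\le a_1\le a(\mathbf c)\le a_2$ in all contexts. Then*

$$B\big(a_1e^{-2\varepsilon-\eta},w_0\big)\le Q(\mathcal C)\le B\big(a_2e^{2\varepsilon+\eta},w_0\big).$$

No linear representation of the concept is assumed here. The layer, the vector and the normalization enter only through $a_1$, $a_2$ and $\eta$.

## 5. Conclusion

A well-trained model learns from its own steered text, and this determines what a steering strength does. For graded concepts the strength compounds logarithmically. For binary concepts it produces a beta law with a transition near $1/2$. A constant strength holds an intermediate target only below a sufficiently wide gap, while steering by the distance between target and belief needs no gap and has bounded error.

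The results have limits. They assume perfect training and an unbounded context, and we have not tested them on LLMs. Theorem 3.1 is asymptotic. The other results concern infinite texts and one scalar concept. Clamping needs the belief $m_t$, which in practice must be estimated. Controlling that estimation error is a natural next step.

## A. Proofs

### A.1. Technical Lemmas

Subtracting $\phi_{\mathbf c}(1)$ from the features changes none of the distributions, so we assume $\|\phi_{\mathbf c}\|\le\varepsilon$. Write $\psi_t,F_t$ for $\psi_{\mathbf c_t},F_{\mathbf c_t}$, and $\mathbb E_t$ for expectation given $\mathbf c_t$. With $X_t:=\phi_{\mathbf c_t}(z_{t+1})$,

$$\mu_t(\mathrm d\theta)\propto e^{\ell_t(\theta)}\mu_0(\mathrm d\theta),\qquad\ell_t(\theta):=\sum_{s<t}\big(\langle\theta,X_s\rangle-\psi_s(\theta)\big).$$

The function $\ell_t$ is concave. Constants $C$ may change from line to line, but never depend on $t$ or on the generated tokens.

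**Lemma A.1 (Regularity).**

1. *The derivatives of $\psi_{\mathbf c}$ of orders 1 to 4 are uniformly bounded, and $\theta\mapsto p_\theta(\cdot\mid\mathbf c)$ is uniformly Lipschitz in total variation. Under any distribution $r\ge p_0/C$, the covariance of $\phi_{\mathbf c}$ is at least $(\kappa/C)I$. In particular, $F_{\mathbf c}(\theta)\succeq\kappa e^{-\varepsilon\|\theta\|}I$.*
2. *Let $Z$ be a martingale from $0$ with bounded increments, and $\gamma>0$. The probability that $|Z_t|>\gamma t$ for some $t\ge n$ tends to $0$, at a rate depending only on $\gamma$ and the bound. In particular, $Z_t=o(t)$ almost surely.*
3. *Let $d=1$, $\theta\in\operatorname{supp}\mu$ and $\gamma>0$. If $\ell_t\le\ell_t(\theta)-\gamma t$ on a set $A$, then $\mu_t(A)\le Ce^{-\gamma t/2}$, where $C$ depends only on $\theta,\gamma,\varepsilon,\mu_0$.*

*Proof.* The derivatives in (1) are cumulants of a bounded variable, and $\|\nabla_\theta\log p_\theta\|\le\varepsilon$. The covariance bound follows from $\operatorname{Var}(Y)=\min_y\mathbb E(Y-y)^2$. Part (2) is Azuma's inequality and a union bound. For (3), $\ell_t$ is $\varepsilon t$-Lipschitz. Hence $\ell_t\ge\ell_t(\theta)-\gamma t/2$ on a fixed neighborhood of $\theta$, which has positive prior mass. ∎

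Differentiating in $\alpha$ gives the one-step identity

$$\mathrm{KL}(q_\alpha\|p)=\int_0^\alpha s\operatorname{Var}_{q_s}\langle u,\phi_{\mathbf c}\rangle\,\mathrm ds.\tag{2}$$

**Lemma A.2 (Belief update).** *Let $d=1$, let $K$ be compact, and let $\nu_t$ be the variance of $\mu_t$. Suppose token $t+1$ is steered with strength $\alpha$.*

1. *We have $m_{t+1}=\hat m_t(X_t)$ for a function with $\nu_t/C\le\hat m_t'\le C\nu_t$ on $[-\varepsilon,\varepsilon]$. Also $|m_{t+1}-m_t|\le C\nu_t$.*
2. *If $\alpha\ge0$ and $f$ is bounded and nondecreasing on $K$, then $\mathbb E_t\mu_{t+1}(f)\ge\mu_t(f)$. If $\alpha>0$, then $\mathbb E_tm_{t+1}-m_t\ge\nu_t/C$.*
3. *We have $\mathbb E_tX_t=\int\psi_t'(\theta+\alpha)\,\tilde\mu_t(\mathrm d\theta)$ for a probability measure $\tilde\mu_t\le C\mu_t$.*

*The constants in (2) and (3) may depend on $\alpha$.*

*Proof.* Let $\mu_t^x\propto e^{\theta x-\psi_t(\theta)}\mu_t$, with mean $\hat m_t(x)$. Then $\mu_{t+1}=\mu_t^{X_t}$, and

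$$\frac{\mathrm d}{\mathrm dx}\mu_t^x(f)=\operatorname{Cov}_{\mu_t^x}(f(\theta),\theta).$$

For $|x|\le\varepsilon$, the density of $\mu_t^x$ with respect to $\mu_t$ lies in $[1/C,C]$. This gives the bounds on $\hat m_t'$. Bayes' rule gives $\mathbb E_p\mu_t^{X_t}(f)=\mu_t(f)$. So $m_t$ lies between the extreme values of $\hat m_t(X_t)$, which completes (1).

Under $q_\alpha$,

$$\mathbb E_t\mu_{t+1}(f)-\mu_t(f)=\frac{\operatorname{Cov}_p\big(\mu_t^{X_t}(f),e^{\alpha X_t}\big)}{\mathbb E_pe^{\alpha X_t}}.$$

If two functions have derivatives at least $a\ge0$ and $b\ge0$, their covariance is at least $ab\operatorname{Var}_p(X_t)$. This is seen by writing the covariance with an independent copy of $X_t$. Since $\operatorname{Var}_p(X_t)\ge1/C$, part (2) follows.

Finally, $q_\alpha$ is the mixture of the $p_{\theta+\alpha}$ under $\tilde\mu_t\propto e^{\psi_t(\theta+\alpha)-\psi_t(\theta)}\mu_t$. This gives (3). ∎

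For a binary concept, let $L_t:=\log\frac{w_t}{1-w_t}$. Its increment is $\Lambda_t:=\log\frac{p_1}{p_0}(z_{t+1}\mid\mathbf c_t)$. As a function of the token, $\Lambda_t$ takes both signs and has range at most $\varepsilon$. Hence $|\Lambda_t|\le\varepsilon$.

**Lemma A.3 (Absorption).** *Let the concept be binary, and sample tokens from distributions $q\ge p/C$. Let $H:=B(\beta,\cdot)$ with $0\le\beta<1/2$. If $H(w_t)$ is a submartingale, then $w_t$ converges to $0$ or $1$ and $Q(\mathcal C)\ge H(w_0)$. For a supermartingale the same holds with the inequality reversed.*

*Proof.* The bounded process $H(w_t)$ converges, so $w_t$ converges. By Lemma A.1(1), $\mathbb E_t\Lambda_t^2\ge1/C$. By Lemma A.1(2), $\sum_{s<t}\Lambda_s^2$ grows linearly, so $\Lambda_t$ does not tend to $0$. Thus $L_t$ has no finite limit and $w_\infty\in\{0,1\}$. Bounded convergence gives $Q(\mathcal C)=\lim\mathbb EH(w_t)$. ∎

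We also use $\mathcal L(x):=\coth x-1/x$, the derivative of $\log(\sinh x/x)$. It is odd and increasing, and $\mathcal L(x)\le\min(1,x/3)$ for $x\ge0$. Since $\delta(\lambda)=\frac12\int_0^1\mathcal L(k\lambda/2)\,\mathrm dk$, the function $\delta$ is odd and increasing, and satisfies the bound stated in Section 3.2.

### A.2. Proof of Theorem 3.1

Let $n:=\lceil1/\alpha\rceil$ and $T:=\lfloor e^{S/\alpha}\rfloor$, with $\alpha$ small. Constants do not depend on $\alpha$ in this proof. Let $\theta_t$ be the maximizer of $\ell_t$, when it exists.

**Step 1: the first $n$ tokens.** Generate $P$ by drawing $\Theta\sim\mu_0$ and sampling from $P_\Theta$. Given $\Theta$, the process $\nabla\ell_t(\Theta)$ is a martingale with bounded increments, so $\nabla\ell_n(\Theta)=o(n)$. On the unit ball around $\Theta$, the function $\ell_n/n$ is strongly concave, uniformly in $n$. Hence $\theta_n$ exists with probability tending to $1$, and $\theta_n-\Theta\to0$ in probability.

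By (2) and Pinsker's inequality, the laws of the first $n$ tokens under $Q_\alpha$ and $P$ are within $C\alpha\sqrt n\to0$ in total variation. Couple them maximally and continue with $q_\alpha$. This is the coupling of the statement. Under it, $\theta_n-\Theta\to0$ in probability for the steered text as well.

Fix $r>0$ and put $\rho:=r+S\|u\|+1$. Let $\tau$ be the first $t\ge n$ at which $\theta_t$ does not exist, or $\|\theta_t\|>\rho$, or $t=T$. Constants may now depend on $\rho$ and $S$.

**Step 2: one token.** Let $t\ge n$ and $\|\theta_t\|\le\rho+1$. By Lemma A.1(1) and concavity,

$$-Ct\|\theta-\theta_t\|^2\le\ell_t(\theta)-\ell_t(\theta_t)\le-\frac tC\min(\|\theta-\theta_t\|^2,1).$$

The density of $\mu_0$ is bounded above and below on the ball of radius $\rho+2$. Therefore

$$\int\min(\|\theta-\theta_t\|,1)\,\mathrm d\mu_t\le C\,\frac{t^{-(d+1)/2}+e^{-t/C}}{t^{-d/2}}\le Ct^{-1/2}.$$

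So $p(\cdot\mid\mathbf c_t)$ is within $Ct^{-1/2}$ of $p_{\theta_t}(\cdot\mid\mathbf c_t)$. Tilting both gives

$$\mathrm{TV}\big(q_\alpha(\cdot\mid\mathbf c_t),p_{\theta_t+\alpha u}(\cdot\mid\mathbf c_t)\big)\le Ct^{-1/2}.\tag{3}$$

Set

$$\xi_t:=X_t-\nabla\psi_t(\theta_t)=\nabla\ell_{t+1}(\theta_t),\qquad G_t:=F_t(\theta_t),\qquad J_t:=\sum_{s<t}F_s(\theta_t).$$

The vector $\xi_t$ is bounded, and the eigenvalues of $J_t$ lie in $[t/C,Ct]$. By strong concavity, $\theta_{t+1}$ exists and $\|\theta_{t+1}-\theta_t\|\le C/t$. Expanding $\nabla\ell_{t+1}(\theta_{t+1})=0$, and using (3), gives

$$\theta_{t+1}-\theta_t=J_t^{-1}\xi_t+O(t^{-2}),\qquad\mathbb E_t\xi_t=\alpha G_tu+O(\alpha^2+t^{-1/2}).\tag{4}$$

Sum (4) from $n$ to $t\le\tau$. The martingale part has variance at most $C/n$. The error terms add up to $O(\alpha^2\log T+n^{-1/2})$. Doob's inequality gives

$$\theta_t=\theta_n+\alpha A_tu+R_t,\qquad A_t:=\sum_{s=n}^{t-1}J_s^{-1}G_s,\qquad\mathbb E\max_{n\le t\le\tau}\|R_t\|\le C\sqrt\alpha,\tag{5}$$

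with $R_n:=0$.

**Step 3: the clock.** We claim that

$$\alpha\,\mathbb E\max_{n\le t\le\tau}\|A_t-\log(t/n)I\|\to0.\tag{6}$$

*Case $d=1$.* For $n\le s<\tau$, Taylor's formula gives

$$\log J_{s+1}-\log J_s=\frac{G_s}{J_s}+\gamma_s(\theta_{s+1}-\theta_s)+O(s^{-2}),\qquad\gamma_s:=\frac1{J_s}\sum_{j<s}F_j'(\theta_s).$$

The factor $\gamma_s$ is bounded and determined by $\mathbf c_s$. By (4), the partial sums of the middle term have drift at most $C\sum_{s=n}^T(\alpha/s+s^{-3/2})\le C$. Their martingale part has variance at most $C/n$. Since $\log J_t=\log t+O(1)$, the expectation in (6) is bounded, and (6) follows.

*Case of Assumption 3.* Fix $\eta\in(0,1)$. Choose $N$ such that the expectation in Assumption 3 is at most $\eta$ for $\|\theta\|\le\rho$. Below, $o(1)$ is as $\alpha\to0$ with $\eta$ fixed, uniformly in time.

Cut time into blocks starting at $n_k:=n+kN$, and put

$$Y_k:=\mathbf 1_{\{n_{k+1}\le\tau\}}\Big\|\frac1N\sum_{s=n_k}^{n_{k+1}-1}\big(G_s-\bar F(\theta_s)\big)\Big\|.$$

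Condition on $\mathbf c_{n_k}$ with $n_k<\tau$. During the block, $\theta_s$ moves by at most $CN/n=o(1)$, so Step 2 applies throughout it. By (3), the law of its tokens is within $o(1)$ of their law under $p_{\theta_{n_k}}$. Hence $\mathbb EY_k\le\eta+o(1)$.

On $\{s<\tau\}$, write

$$\frac{J_s}s-\bar F(\theta_s)=\frac1s\sum_{j<s}\big(F_j(\theta_s)-\bar F(\theta_s)\big).$$

The terms with $j<\max(n,\eta s)$ contribute at most $C(\eta+n/s)$. For the others, (5) gives

$$\|\theta_s-\theta_j\|\le C\alpha(1+\log(1/\eta))+2\max_{n\le t\le\tau}\|R_t\|.$$

By uniform continuity, replacing $\theta_s$ by $\theta_j$ in these terms costs $o(1)$ in expectation. What remains consists of complete blocks and at most $2N$ other terms. Thus

$$\mathbb E\Big[\mathbf 1_{\{s<\tau\}}\big\|J_s/s-\bar F(\theta_s)\big\|\Big]\le C(\eta+n/s)+o(1).\tag{7}$$

As a limit of averages of the $F_{\mathbf c}$, $\bar F$ is at least $I/C$ on the ball. Decompose

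$$J_s^{-1}G_s-\frac Is=\frac1s\Big((J_s/s)^{-1}-\bar F(\theta_s)^{-1}\Big)G_s+\frac1s\bar F(\theta_s)^{-1}\big(G_s-\bar F(\theta_s)\big).$$

By (7), the norms of the first terms have expected sum at most $(C\eta+o(1))\log T+C$. In the second terms, freeze the factor $s^{-1}\bar F(\theta_s)^{-1}$ on each block. All their partial sums up to $\tau$ are then bounded by

$$\sum_{k:\,n_k\le T}\frac N{n_k}\big(CY_k+o(1)\big)+\frac{CN}n,$$

whose expectation obeys the same bound. Since $\alpha\log T\le S$, the upper limit in (6) is at most $C\eta$. Letting $\eta\to0$ proves (6).

**Step 4: conclusion.** By (5) and (6),

$$\max_{n\le t\le\tau}\|\theta_t-\theta_n-\alpha\log(t/n)u\|\to0\quad\text{in probability.}$$

If this maximum is below $1$ and $\|\theta_n\|\le r$, then $\|\theta_\tau\|<\rho$, so $\tau=T$. Moreover $\alpha\log n\to0$ and $\theta_n-\Theta\to0$. With (3) and Lemma A.1(1), this proves the claim outside an event of probability at most $\mathbb P(\|\Theta\|>r-1)+o(1)$. Let $r\to\infty$. ∎

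### A.3. Proof of Theorem 3.3

**Universal curve.** Fix $\beta\in[0,1/2)$ and $H:=B(\beta,\cdot)$. Let $\sigma$ be the logistic function, so that $H'(\sigma(L))\propto e^{-2\beta L}$. Consider a step from $w=\sigma(L)$ to $w'=\sigma(L+\lambda)$, with $0<|\lambda|\le\varepsilon$. A change of variables gives

$$H(w')-H(w)=H'(w)(w'-w)A,\qquad A:=\frac{\int_0^\lambda e^{-2\beta x}\sigma'(L+x)\,\mathrm dx}{\int_0^\lambda\sigma'(L+x)\,\mathrm dx}.$$

We have $|(\log\sigma')'|\le1$. On the segment between $0$ and $\lambda$, the density proportional to $\sigma'(L+x)$ therefore lies between those proportional to $e^{-x}$ and $e^{x}$ in the likelihood-ratio order.

The average of $e^{kx}$ on this segment is $e^{k\lambda/2}s(k)$, where $s(k):=\sinh(k\lambda/2)/(k\lambda/2)$. Since $e^{-2\beta x}$ is nonincreasing,

$$e^{-\beta\lambda}\frac{s(1-2\beta)}{s(1)}\le A\le e^{-\beta\lambda}\frac{s(1+2\beta)}{s(1)}.$$

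Now $(\log s)'(k)=\frac{|\lambda|}2\mathcal L(k|\lambda|/2)$, and $\mathcal L$ is increasing. Hence

$$|\log A+\beta\lambda|\le\frac{|\lambda|}2\int_1^{1+2\beta}\mathcal L(k\varepsilon/2)\,\mathrm dk\le|\lambda|\min\Big(\beta,\frac{\varepsilon\beta(1+\beta)}6\Big)\le\beta\bar\varepsilon|\lambda|.\tag{8}$$

Suppose $\alpha\ge\beta(1+\bar\varepsilon)$. By (8), $e^{\alpha\lambda}A\ge1$ when $\lambda>0$, and $e^{\alpha\lambda}A\le1$ when $\lambda<0$. Since $w'-w$ has the sign of $\lambda$,

$$e^{\alpha\lambda}\big(H(w')-H(w)\big)\ge H'(w)(w'-w).\tag{9}$$

This also holds for $\lambda=0$.

Take $\lambda=\Lambda_t$ and average (9) under the unsteered distribution $p(\cdot\mid\mathbf c_t)$. The right side has mean zero by Bayes' rule. Because $q_\alpha\propto p\,e^{\alpha\Lambda_t}$, the mean of the left side is a positive multiple of $\mathbb E_tH(w_{t+1})-H(w_t)$ under $Q_\alpha$. So $H(w_t)$ is a submartingale. If instead $\alpha\le\beta(1-\bar\varepsilon)$, then (9) is reversed and $H(w_t)$ is a supermartingale.

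Now apply Lemma A.3. The choice $\beta=0$ gives convergence to $0$ or $1$. The choices $\beta=\alpha/(1\pm\bar\varepsilon)$ give the two bounds when these values are below $1/2$. Otherwise the upper bound is trivial, and the lower bound follows by letting $\beta\uparrow1/2$.

**Phase transition.** We use Theorem 3.5 with $K=\{0,1\}$; its proof does not rely on this one. Both $b^\pm(0)$ lie within $\delta(\varepsilon)$ of $1/2$. If $\alpha>b^+(0)$, the convergence statement excludes $\Theta_\infty=0$, so $Q_\alpha(\mathcal C)=1$.

If $0<\alpha<b^-(0)$, trapping with $\theta_\circ=\theta_\star=0$ gives the claim on extended prompts. In particular, after some finite extension, $\mathcal C$ fails with positive probability. That extension has positive $Q_\alpha$-probability, so $Q_\alpha(\mathcal C)<1$.

For $\alpha=0$, the probability of $\mathcal C$ is the current belief, by Lemma A.3. Under $P_0$ we have $\mathbb E_t\Lambda_t\le-1/C$, so this belief tends to $0$.

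**Sharpness.** Take a unigram model with two tokens, whose features are $0$ and $\lambda=\pm\varepsilon$. Give the second token base probability $r$. Then $\psi(\theta)=\log(1+r(e^{\lambda\theta}-1))$. As $r\to0$, $\psi/r$ and its derivative converge uniformly on $[0,1]$ to $e^{\lambda\theta}-1$ and its derivative.

The barrier therefore converges to the solution of $\lambda e^{\lambda b}=e^\lambda-1$, which is $\frac12\pm\delta(\varepsilon)$. Here $b^-=b^+$, so by the argument above the transition occurs exactly at the barrier. ∎

### A.4. Proof of Theorem 3.5

**Half a gap.** Let $\Lambda:=\log(p_{\theta+g}/p_\theta)$ in context $\mathbf c$, and $a:=b_{\mathbf c}(\theta)/g$. Then $|\Lambda|\le g\varepsilon$, and $\Lambda$ is not identically zero. The definition of the barrier and normalization give

$$\mathbb E_{p_\theta}[\Lambda e^{a\Lambda}]=0=\mathbb E_{p_\theta}[e^\Lambda-1].$$

We have the identity $e^\lambda-1=\lambda e^{(1/2+\delta(\lambda))\lambda}$. If $a>\frac12+\delta(g\varepsilon)$, it gives $\Lambda e^{a\Lambda}>e^\Lambda-1$ whenever $\Lambda\ne0$, which is a contradiction. If $a<\frac12-\delta(g\varepsilon)$, the reverse strict inequality gives a contradiction.

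**Convergence.** By Lemma A.2(2), $m_t$ is a bounded submartingale and $\mathbb E\sum_t\nu_t<\infty$. Thus $m_t$ converges and $\nu_t\to0$. So $\mu_t$ converges to a point mass at some $\Theta_\infty\in K$. By Lemmas A.2(3) and A.1(2), almost surely,

$$\sum_{s<t}X_s=\sum_{s<t}\psi_s'(\Theta_\infty+\alpha)+o(t).\tag{10}$$

Fix such a path, and suppose $\alpha>b^+(\Theta_\infty)$. If there is a gap $g>0$ above $\Theta_\infty$, let $\theta':=\Theta_\infty+g$. Otherwise take $\theta'\in K\cap(\Theta_\infty,\Theta_\infty+\alpha/2)$. In both cases, strong convexity gives

$$\inf_{\mathbf c}\Big(\psi'_{\mathbf c}(\Theta_\infty+\alpha)-\frac{\psi_{\mathbf c}(\theta')-\psi_{\mathbf c}(\Theta_\infty)}{\theta'-\Theta_\infty}\Big)>0.$$

By (10), $\ell_t(\theta')-\ell_t(\Theta_\infty)\ge2\gamma t$ for some $\gamma>0$ and all large $t$. As $\ell_t$ is $\varepsilon t$-Lipschitz, $\ell_t\le\ell_t(\theta')-\gamma t$ on a fixed neighborhood of $\Theta_\infty$. By Lemma A.1(3), the posterior mass of this neighborhood tends to $0$. This is a contradiction.

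**Trapping.** Count the $n$ added tokens as $z_1,\dots,z_n$, so that steering starts at time $n$.

*Lower bound.* The set $E:=\{\theta\in K:b^+(\theta)\ge\alpha\}$ is finite, because each of its points other than $\max K$ lies below a gap of length at least $\alpha$. Choose $a<\theta_\circ$ with $E\cap[a,\theta_\circ)=\varnothing$.

Before time $n$, the increments of $\ell_t(\theta_\circ)-\ell_t(a)$ have conditional mean $\mathrm{KL}(p_{\theta_\circ}\|p_a)\ge1/C$. So $\ell_n(a)\le\ell_n(\theta_\circ)-n/C$ with probability tending to $1$. By concavity, the same bound then holds on $(-\infty,a)$. Lemma A.1(3) gives $\mathbb E\mu_n((-\infty,a))\to0$.

After time $n$, $\mu_t((-\infty,a))$ is a supermartingale by Lemma A.2(2). Fatou's lemma gives $\mathbb P(\Theta_\infty<a)\to0$. Since $\Theta_\infty\in E$, we get $\mathbb P(\Theta_\infty<\theta_\circ)\to0$.

*Upper bound.* We may assume $\theta_\star<\max K$. The gap $g$ above $\theta_\star$ is positive because $b^-(\theta_\star)>0$. Put

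$$y_s:=\frac{\psi_s(\theta_\star+g)-\psi_s(\theta_\star)}g,\qquad U_t:=\frac{\ell_t(\theta_\star+g)-\ell_t(\theta_\star)}g=\sum_{s<t}(X_s-y_s).$$

As $\alpha<b^-(\theta_\star)$, there is a constant $\gamma>0$ with $\psi_s'(\theta_\star+\alpha)\le y_s-3\gamma$ in all contexts. For $s<n$, it follows that $\mathbb E_sX_s-y_s=\psi_s'(\theta_\circ)-y_s\le-3\gamma$.

Suppose $s\ge n$ and $U_s\le-\gamma s$. Concavity and Lemma A.1(3) give

$$\mu_s((\theta_\star,\infty))=\mu_s([\theta_\star+g,\infty))\le Ce^{-g\gamma s/2}.\tag{11}$$

For large $n$, Lemma A.2(3) then gives $\mathbb E_sX_s-y_s\le-2\gamma$.

By Lemma A.1(2), with probability tending to $1$, the martingale part of $U_t$ is at most $\gamma t$ for all $t\ge n$. On this event, induction on $t$ gives $U_t\le-2\gamma t+\gamma t=-\gamma t$ for all $t\ge n$. So (11) holds forever, and $\Theta_\infty\le\theta_\star$. ∎

### A.5. Proof of Theorem 3.7

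**Constant strength.** For $|s|\le|\alpha|$ we have $q_s\ge p_0/C$. By Lemma A.1(1), the variance in (2) is bounded below. Sum over tokens using the chain rule.

**A one-step bound.** Let $q$ be the clamped distribution at time $t$. As a function of $x=\phi_{\mathbf c_t}(z)$, the ratio $q/p_{\theta_\star}$ is proportional to $e^{k(x)}$, where

$$k(x):=\log\int e^{(\theta-m_t)x-\psi_t(\theta)}\mu_t(\mathrm d\theta)-k_0.$$

Choose $k_0$ so that the minimum of $k$ over tokens is $0$. The function $k$ is convex, and $k'(x)=\hat m_t(x)-m_t$. Comparing with a minimizing token gives

$$0\le k(X_t)\le\varepsilon|k'(X_t)|=\varepsilon|m_{t+1}-m_t|.$$

Use $\log y\le y-1$, and $k+e^{-k}-1\le k^2/2$ for $k\ge0$. This gives

$$\mathrm{KL}(q\|p_{\theta_\star})=\mathbb E_qk+\log\mathbb E_qe^{-k}\le\tfrac12\mathbb E_qk^2.$$

The divergence on infinite texts is the increasing limit of the divergences on prefixes. So the chain rule yields

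$$\mathrm{KL}(Q^\star\|P_{\theta_\star})\le\frac{\varepsilon^2}2\sum_{t\ge0}\mathbb E_{Q^\star}(m_{t+1}-m_t)^2.\tag{12}$$

**Extreme target.** Here $\alpha_t\ge0$. By Lemma A.2(2), $Y_t:=m_t-\min K$ is a nonnegative submartingale. Hence $\mathbb E(Y_{t+1}-Y_t)^2\le\mathbb EY_{t+1}^2-\mathbb EY_t^2$. The sum in (12) is therefore at most $(\operatorname{diam}K)^2$.

**Moderate target.** A density $e^{-U}$ on an interval with $U''\ge\gamma$ has variance at most $1/\gamma$ (Brascamp and Lieb, 1976). Up to a factor in $[1/C,C]$ coming from the prior, $\mu_t$ has such a density with $\gamma=(n+t)/C$. Since $K$ is bounded, this gives $\nu_t\le C/(n+t+1)$, uniformly in the prompt. By Lemma A.2(1), the sum in (12) is at most $C/(n+1)$.

**Optimality.** We have $\mathbb E_t\Lambda_t\ge1/C$ under $P_1$, and $\mathbb E_t\Lambda_t\le-1/C$ under $P_0$. So $P_1(\mathcal C)=1$ and $P_0(\mathcal C)=0$. Since $P=w_0P_1+(1-w_0)P_0$, every $Q$ with $Q(\mathcal C)=a$ satisfies

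$$\mathrm{KL}(Q\|P)=\mathrm{kl}(a,w_0)+a\,\mathrm{KL}\big(Q(\cdot\mid\mathcal C)\|P_1\big)+(1-a)\,\mathrm{KL}\big(Q(\cdot\mid\mathcal C^\complement)\|P_0\big).$$

This gives the lower bound.

By the extreme-target case, $\mathrm{KL}(Q^\star\|P_1)\le\varepsilon^2/2$. Thus $Q^\star\ll P_1$, and $Q^\star(\mathcal C)=1$. Let $r:=(a-w_0)/(1-w_0)$ and $Q:=rQ^\star+(1-r)P$. Then $Q(\mathcal C)=a$, and the last term above vanishes. The law $Q(\cdot\mid\mathcal C)$ is a mixture of $Q^\star$, with weight $r/a$, and $P_1$. By convexity, the middle term is at most $r\varepsilon^2/2$. ∎

### A.6. Proof of Proposition 4.1

Fix $\beta\in[0,1/2)$ and $H:=B(\beta,\cdot)$. Then $H''=-2\beta h$, where $h(x):=H'(x)/(x(1-x))$. Bayes' rule gives $w'-w=w(1-w)\Delta$ for one step. By Taylor's formula, for some $\zeta$ between $w$ and $w'$,

$$H(w')-H(w)=H'(w)\,w(1-w)\Big(\Delta-\beta\,\frac{h(\zeta)}{h(w)}\,\Delta^2\Big).$$

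The derivative of $L\mapsto\log h(\sigma(L))$ is $-2\beta-1+2\sigma(L)\in[-2,1]$. The log-odds move by at most $\varepsilon$, so $h(\zeta)/h(w)\in[e^{-2\varepsilon},e^{2\varepsilon}]$. The mean of the bracket under $q$ therefore lies between

$$\big(a_1-\beta e^{2\varepsilon+\eta}\big)\mathbb E_p\Delta^2\quad\text{and}\quad\big(a_2-\beta e^{-2\varepsilon-\eta}\big)\mathbb E_p\Delta^2.$$

So $H(w_t)$ is a submartingale if $\beta\le a_1e^{-2\varepsilon-\eta}$, and a supermartingale if $\beta\ge a_2e^{2\varepsilon+\eta}$. Lemma A.3 gives both bounds. Values of at least $1/2$ are handled as in Appendix A.3. ∎
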